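# Strongly monotonic closest targets for the slacks-based measure with assurance region and any numbers of inputs and outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hori and Sekitani (2024) combined closer target setting with the slacks-based measure (SBM) and the BRWZ measure under an assurance region (AR). They obtained strong monotonicity only for the BRWZ measure, and only when the number $m$ of inputs does not exceed the number $s$ of outputs. We show that one extra linear constraint, a cap $\rho<1$ on the total input reduction rate, makes both measures strongly monotonic for all $m$ and $s$. The resulting measures indicate efficiency, are continuous, accept zeros in the data, and are computed by at most $ms+m+s$ linear programs. The bound $\rho<1$ is sharp on every dataset. Without a cap even weak monotonicity fails in general, contrary to the earlier statement. We also determine exactly which full-dimensional ARs guarantee monotonicity, and prove that capping each input separately gives an NP-hard problem.

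## 1. Introduction

Data envelopment analysis (DEA), which began with Charnes et al. (1978), gives each decision making unit (DMU) an efficiency score and a target. Knowledge about the production process enters through restrictions on the input and output weights, called an assurance region (AR; Thompson et al., 1986). Since Färe and Lovell (1978), scores have been judged by axioms. Only efficient DMUs should score 1, and a DMU should score strictly more than any DMU it dominates.

The slacks-based measure (SBM) of Tone (2001) may select a distant target. Aparicio et al. (2007) therefore maximized its objective over the efficient frontier, but this max SBM is not monotonic (Fukuyama et al., 2014). Extending the efficient facets restores strong monotonicity for an output-oriented measure (Aparicio and Pastor, 2014), though not for the max SBM (Sekitani and Zhao, 2023a).

Hori and Sekitani (2024) studied the max SBM under an AR, together with its variant based on the BRWZ measure (Brockett et al., 1997). Their Theorems 5, 6 and 10 state that both are weakly monotonic, and that the BRWZ variant is strongly monotonic if $m\le s$. Strong monotonicity for all $m$ and $s$ is known for a different objective, the max Russell graph measure (Sekitani and Zhao, 2023b; Hori and Sekitani, 2026). Its scores always exceed $1-1/(m+s)$.

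We obtain strong monotonicity for the SBM and BRWZ objectives themselves, for all $m$ and $s$, under the assumptions of Hori and Sekitani (2024). To do so we cap the input reduction rates. Some change of model is unavoidable: we prove that the uncapped SBM is weakly monotonic only if $m=1$, and the uncapped BRWZ measure only if $m\le s$. The cap leaves a score unchanged whenever an original target respects it.

Several ingredients come from earlier work. Bounds on targets are a familiar modeling device (see the bounded variable model in Cooper et al., 2007). Sekitani and Zhao (2023b, Theorem 5.2) showed that a vanishing target input destroys strong monotonicity, and Hori and Sekitani (2024) used positivity of the target in their proof for $m\le s$. The reduction to coordinate directions goes back to Briec (1999), and those two papers combine it with quasi-convexity. With a cap, the optimum need not lie in a coordinate direction, so a further argument is required.

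Section 2 recalls the uncapped models and gives a counterexample to their weak monotonicity. Section 3 presents the capped models and the main results, and Section 4 discusses zeros. Section 5 shows that the assumptions are sharp. Section 6 gives an example and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminary

Let DMU$_j$, $j=1,\dots,n$, have inputs $x_j\in\mathbb R^m_+\setminus\{0\}$ and outputs $y_j\in\mathbb R^s_+\setminus\{0\}$. Matrices $P$ and $Q$ define the AR
$$V=\{v\in\mathbb R^m_+\mid vP\le0\},\qquad U=\{u\in\mathbb R^s_+\mid uQ\le0\}$$
and the production possibility set
$$T=\Big\{(x,y)\ \Big|\ \sum_j\lambda_jx_j-P\alpha\le x,\ \ \sum_j\lambda_jy_j+Q\beta\ge y,\ \ \lambda,\alpha,\beta\ge0\Big\}.$$
Except in Theorem 7, we assume
$$\emptyset\ne V\setminus\{0\}\subseteq\mathbb R^m_{++},\tag{V}$$
$$\emptyset\ne U\setminus\{0\}\subseteq\mathbb R^s_{++}.\tag{U}$$
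These are conditions (32) and (33) of Hori and Sekitani (2024), together with $V\neq\{0\}$, without which no efficient point exists. They hold for the usual ratio constraints, which confine each $v_i/v_1$ and $u_r/u_1$ to a compact interval of positive numbers.

A point $z=(x,y)$ *dominates* $z'=(x',y')$ if $(x,-y)\le(x',-y')$ and $z\ne z'$. The strongly efficient frontier $\partial^s(T)$ consists of the points of $T$ dominated by no point of $T$. Put
$$\Omega=\{(x,y)\in T\cap\mathbb R^{m+s}_+\mid x\ne0,\ y\ne0\},\qquad \Omega_{++}=T\cap\mathbb R^{m+s}_{++}.$$
For a measure $F$ on either set, the axioms are as follows.

- **Indication (I):** $F(z)=1$ if and only if $z\in\partial^s(T)$.
- **Strong monotonicity (SM):** $F(z)>F(z')$ whenever $z$ dominates $z'$.
- **Weak monotonicity (WM):** $F(z)\ge F(z')$ whenever $z$ dominates $z'$.

For rates $\delta=(\delta^-,\delta^+)\in\mathbb R^{m+s}_+$, let $z[\delta]$ be the point with inputs $(1-\delta_i^-)x_i$ and outputs $(1+\delta_r^+)y_r$. Define
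$$g(\delta^-)=1-\frac1m\sum_i\delta_i^-,\qquad h_S(\delta^+)=\frac{s}{\sum_r(1+\delta_r^+)},\qquad h_B(\delta^+)=\frac1s\sum_r\frac1{1+\delta_r^+}.$$
The SBM objective is $f_S=gh_S$ and the BRWZ objective is $f_B=gh_B$. We omit the subscript in statements that hold for both. The max SBM-AR and the max BRWZ measure-AR are
$$F(z)=\max\{f(\delta)\mid \delta\ge0,\ z[\delta]\in\partial^s(T)\}.\tag{1}$$
If $\delta$ is optimal, $z[\delta]$ is called a *projection point*, or closest target.

Let $I(x)$ and $I(y)$ be the supports of $x$ and $y$, and let $e_i$ and $e_r$ denote unit vectors. Put
$$D^-(z)=\min_{i\in I(x)}\max\{t\mid(x-tx_ie_i,y)\in T\},\qquad D^+(z)=\min_{r\in I(y)}\max\{t\mid(x,y+ty_re_r)\in T\}.$$
Write $\eta(t)=h(te_r)$, so that
$$\eta_S(t)=\frac{s}{s+t},\qquad \eta_B(t)=1-\frac{t}{s(1+t)}.$$
Hori and Sekitani (2024) proved the formula
$$F(z)=\max\{1-D^-(z)/m,\ \eta(D^+(z))\},\tag{2}$$
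which is also a special case of Theorem 2 below.

Their own dataset, reproduced in Section 6, shows that $F_S$ violates (WM). DMU B $=(6,20;1,1)$ has projection point $(6,-1.5;1,1)$ and score $1-21.5/40=0.4625$, as in their Table 2. The point B$'=(6,40;1,1)$ is dominated by B and can use the same target. Hence
$$F_S(\mathrm B')\ge1-41.5/80=0.48125>F_S(\mathrm B).$$
The step that fails in their proof is the monotonicity of $D^-$. When a target input is negative, increasing the observed input lowers the required reduction rate.

## 3. A capped approach to SBM and BRWZ measures with AR

For $\rho\in(0,\infty]$ and $k\in\{1,\dots,m\}$, let
$$R^{\rho,k}=\Big\{\delta\ge0\ \Big|\ \delta_i^-\le\rho\text{ for all }i,\ \ \sum_i\delta_i^-\le k\rho\Big\},$$
$$F^{\rho,k}(z)=\max\{f(\delta)\mid\delta\in R^{\rho,k},\ z[\delta]\in\partial^s(T)\}.\tag{3}$$
Our principal model is $k=1$, which adds the single constraint $\sum_i\delta_i^-\le\rho$ to (1). The choice $k=m$ caps each input separately, and $\rho=\infty$ gives (1).

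We use the following description of the frontier. It is a variant of Lemma 3 of Hori and Sekitani (2024) and Lemma 2.1 of Hori and Sekitani (2026).

**Lemma 1.** *Assume (V) and (U). There are strictly positive vectors $(v^l,u^l)\in V\times U$, $l=1,\dots,L$, such that the function $\Gamma(x,y)=\min_l(v^lx-u^ly)$ satisfies, for all $z\in\mathbb R^m\times\mathbb R^s_+$,*
$$z\in T\iff\Gamma(z)\ge0,\qquad z\in\partial^s(T)\iff\Gamma(z)=0.$$

These vectors are needed only in the proofs. To compute (3), take $J\subseteq I(x)$, with $J=\emptyset$ if $\rho=\infty$. Let $\mathbf 1_J$ be its indicator vector, with the convention $\rho\mathbf 1_\emptyset=0$. Let $x^J$ be $x$ with the entries in $J$ multiplied by $1-\rho$. Consider the linear programs
$$a_i(J)=\max\{t\ge0\mid(x^J-tx_ie_i,y)\in T\},\qquad |J|\le k-1,\ \ i\in I(x)\setminus J,\tag{4}$$
$$b_r(J)=\max\{t\ge0\mid(x^J,y+ty_re_r)\in T\},\qquad |J|\le k,\ \ r\in I(y).\tag{5}$$
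A *candidate* is a rate vector of one of two forms:

- $(\rho\mathbf 1_J+a_i(J)e_i,\,0)$, where (4) is feasible and $a_i(J)\le\rho$;
- $(\rho\mathbf 1_J,\,b_r(J)e_r)$, where (5) is feasible.

**Theorem 2.** *Assume (V) and (U), and let $z\in\Omega$. Some candidate is optimal for (3), and $0<\eta(D^+(z))\le F^{\rho,k}(z)\le1$. In particular,*
$$F^{\rho,1}(z)=\begin{cases}\max\big\{\eta(D^+(z)),\ 1-D^-(z)/m\big\}&\text{if }D^-(z)\le\rho,\\[3pt] \max\big\{\eta(D^+(z)),\ (1-\rho/m)\,\eta\big(\min_{i,r}b_r(\{i\})\big)\big\}&\text{if }D^-(z)>\rho.\end{cases}\tag{6}$$
*Thus $F^{\rho,1}(z)$ and a projection point are obtained from at most $ms+m+s$ linear programs. For fixed $k$, $O(m^ks)$ programs suffice.*

The first line of (6) uses only the $m+s$ programs needed for (2). The other $ms$ programs are solved only when $D^-(z)>\rho$.

Our main result covers both objectives and places no restriction on $m$ and $s$.

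**Theorem 3.** *Assume (V) and (U), and let $m$, $s$ and $k$ be arbitrary. If $0<\rho<1$, then both $F_S^{\rho,k}$ and $F_B^{\rho,k}$ satisfy (I) and (SM) on $\Omega$, and every projection point of a positive point is positive. If $\rho=1$, both satisfy (I) and (WM).*

The capped and uncapped scores are related as follows.

**Corollary 4.** *Assume (V) and (U), and let $z\in\Omega$.*

*(a) We have $F^{\rho,k}(z)\le F(z)$, with equality if and only if (1) has an optimal solution in $R^{\rho,k}$. In particular, equality holds if $F(z)\ge1-\rho/m$.*

*(b) If $k\rho\ge m/s$, then $F_B^{\rho,k}=F_B^{\rho,m}$. If $\rho\ge m/s$, then $F_B^{\rho,k}=F_B$.*

The results of this section are proved in Appendix A.

## 4. Zeros in observed input–output data

The results above already allow zeros. A rate attached to a zero entry does not move the point and only lowers a positive objective value, so it vanishes at an optimum. Hence (1) equals the extension to zeros given by Hori and Sekitani (2024), and (3) needs no special convention. The next theorem shows that the score of a point with zero entries is the limit of the scores of nearby points.

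**Theorem 5.** *Assume (V) and (U). For all $\rho$ and $k$, the measure $F^{\rho,k}$ is continuous on $\Omega$. If $\rho<1$, then*
$$F_S^{\rho,k}(x,ty)\le\frac{st}{1-\rho}\qquad\text{for }(x,y)\in\Omega,\ 0<t\le1,$$
*and $F_S^{\rho,k}$ takes every value in $(0,1]$.*

The proof is in Appendix B. By comparison, the max BRWZ measure-AR always exceeds $1-1/s$.

## 5. Sharpness of the assumptions

We first consider the size of the cap. Let **(D)** denote the condition $m=1$ for the SBM objective, and the condition $m\le s$ for the BRWZ objective.

**Theorem 6.** *Assume (V) and (U), and fix any dataset and any $k$.*

*(a) If (D) holds, then $F^{\rho,k}$ satisfies (SM) on $\Omega$ for every $\rho\in(0,\infty]$.*

*(b) If (D) fails, then on $\Omega_{++}$ the measure $F^{\rho,k}$ satisfies (SM) if and only if $\rho<1$, and satisfies (WM) if and only if $\rho\le1$.*

*(c) If (D) fails, no continuous measure on $\Omega_{++}$ satisfying (SM) agrees with $F$ at all points where (1) has a positive projection point.*

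Taking $\rho=\infty$ shows that (WM), (SM) and (D) are equivalent for the uncapped measures. This confirms the strong monotonicity result of Hori and Sekitani (2024) and corrects the weak monotonicity assertions in their Theorems 5, 6 and 10. Part (c) shows that any continuous, strongly monotonic repair must also change some scores whose targets were already positive.

We next show that the assumptions on the AR are necessary when $m,s\ge2$, and that (U) can be weakened when $m=1$. Earlier, Ando et al. (2017) identified special classes of DEA models in which a minimum distance measure is monotonic.

**Theorem 7.** *Suppose only that $V$ and $U$ have nonempty interiors. Fix either objective, $k$, and $\rho\in(0,1)$. The following are equivalent.*

*(a) For every positive dataset, (3) has an optimal solution at each point of $\Omega_{++}$, and $F^{\rho,k}$ satisfies (WM) there.*

*(b) The same holds with (I) and (SM) in place of (WM).*

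*(c) Condition (V) holds. In addition, either (U) holds, or $m=1$ and every $u\in U$ with a zero entry has at most one positive entry.*

*If $m,s\ge2$, then (a) implies (V) and (U) for every $\rho\in(0,\infty]$.*

Finally, we explain why the total reduction is capped. One might prefer separate caps ($k=m$), or merely nonnegative targets ($k=m$, $\rho=1$) as in the usual max SBM. Both choices are intractable in general.

**Theorem 8.** *Fix a rational $\rho\in(0,1]$ and either objective. Deciding whether $F^{\rho,m}(z)\ge c$ is NP-hard, even for positive rational data, one output, and an AR given by ratio constraints. Unless the exponential time hypothesis fails, $F^{\rho,k}$ cannot be computed in time $\varphi(k)N^{o(k)}$ for any computable $\varphi$, where $N$ is the input length.*

Under that hypothesis, the linear growth in $k$ of the exponent in Theorem 2 is unavoidable. The results of this section are proved in Appendix C.

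## 6. An illustrative example

We use the data of Hori and Sekitani (2024), with $1\le v_2/v_1\le2$ and $1\le u_2/u_1\le2$, and add the point B$'$. DMUs C and E generate $T$ under this AR. Setting $v_1=1$, the admissible weights form the polytope
$$1\le v_2\le2,\qquad u_1\le u_2\le2u_1,\qquad 6u_1+2u_2\le8+v_2,\qquad u_1+4u_2\le2+4v_2.$$
Up to scaling, its vertices with $u\neq0$ are the following vectors $(v;u)$, which serve in Lemma 1:
$$(8,8;9,9),\quad(3,3;2,4),\quad(22,22;24,27),\quad(4,8;5,5),\quad(1,2;1,2),\quad(31,52;30,60).$$
Formulas (2) and (6) now give Table 1.

**Table 1.** The max SBM-AR without a cap and with $\rho=0.9$, $k=1$.

| DMU | $(x;y)$ | $F_S$ | Projection | $F_S^{0.9,1}$ | Projection |
|---|---|---|---|---|---|
| A | (4, 3; 2, 3) | 0.900 | (4, 3; 2, 11/3) | 0.900 | same |
| C | (8, 1; 6, 2) | 1 | itself | 1 | same |
| D | (8, 1; 6, 1) | 0.930 | (55/8, 1; 6, 1) | 0.930 | same |
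| E | (2, 4; 1, 4) | 1 | itself | 1 | same |
| G | (0, 10; 1, 0) | 0.556 | (0, 9/8; 1, 0) | 0.556 | same |
| H | (3, 10; 1, 1) | 0.500 | (3, 0; 1, 1) | 0.377 | (3, 1; 1, 23/12) |
| F | (3, 20; 1, 1) | 0.500 | (3, 0; 1, 1) | 0.291 | (3, 2; 1, 167/60) |
| B | (6, 20; 1, 1) | 0.463 | (6, −3/2; 1, 1) | 0.206 | (6, 2; 1, 13/3) |
| B′ | (6, 40; 1, 1) | 0.481 | (6, −3/2; 1, 1) | 0.156 | (6, 4; 1, 91/15) |

In the sequence H, F, B, B$'$, each point dominates the next. The uncapped measure ties the first pair and reverses the last. The capped measure orders all four correctly and gives them positive targets, while the other five scores are unchanged.

## 7. Conclusion

A cap below one on the total input reduction rate makes the max SBM-AR and the max BRWZ measure-AR strongly monotonic for any numbers of inputs and outputs. Indication, continuity, the treatment of zeros, and solvability by polynomially many linear programs are retained. Outside condition (D), a cap of one gives only weak monotonicity, and any larger cap loses that as well. For full-dimensional ARs with $m,s\ge2$, conditions (V) and (U) are exactly what is needed for monotonicity on every dataset.

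## Appendix A. Proofs of Lemma 1, Theorems 2 and 3, and Corollary 4

Write $R=R^{\rho,k}$, and $\langle w,z\rangle=vx-uy$ for $w=(v,u)$. Let
$$W=\{(v,u)\in V\times U\mid vx_j\ge uy_j\text{ for all }j\}.$$
Farkas' lemma gives, without using (V) or (U),
$$T=\{z\mid\langle w,z\rangle\ge0\text{ for all }w\in W\}.\tag{7}$$

Both objectives are continuous and have the following properties on $\mathbb R_+^{m+s}$.

- **(f1)** We have $f(0)=1$ and $f(\delta)<1$ for $\delta\ne0$. If $f(\delta)>0$, $0\le\delta'\le\delta$ and $\delta'\ne\delta$, then $f(\delta')>f(\delta)$.
- **(f2)** If $f(\delta)>0$, then $\sum_i\delta_i^-\le m(1-f(\delta))$.
- **(f3)** For $c>0$, the set $\{\delta\ge0\mid f(\delta)\le c\}$ is convex.

The first two hold because $g$ and $h$ are strictly decreasing and $0<h\le1$. For the third, write $f\le c$ as $g\le c/h$. Here $g$ is affine, and $1/h$ is concave, being the arithmetic or harmonic mean of the numbers $1+\delta_r^+$.

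### A.1. Proof of Lemma 1

The polyhedral cone $W$ contains $V\times\{0\}$, so it is nonzero. Take a finite set of nonzero generators $(v,u)$. If $v=0$, then $u>0$ by (U), contradicting $vx_j\ge uy_j$. Hence $v>0$ by (V), and $u$ is zero or strictly positive.

Fix a positive $\bar u\in U$, and replace each generator $(v,0)$ by $(v,\varepsilon\bar u)$. For small $\varepsilon>0$ this vector belongs to $W$, because all $vx_j$ are positive. For $y\ge0$, its inequality implies $vx\ge0$. By (7), the resulting vectors give the first equivalence.

The function $\Gamma$ is continuous, and positivity of the vectors gives
$$z\text{ dominates }z'\ \Longrightarrow\ \Gamma(z)<\Gamma(z').\tag{8}$$
If $\Gamma(z)=0$, every point dominating $z$ therefore lies outside $T$. If $\Gamma(z)>0$, a small improvement of $z$ remains in $T$. This proves the second equivalence. ∎

### A.2. Proof of Theorem 2

Along each ray in (4) and (5), $\Gamma$ decreases strictly to $-\infty$. The value of a feasible program is thus the unique $t$ at which $\Gamma$ vanishes. Consequently every candidate is feasible for (3).

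Let $c$ be the largest objective value of a candidate. The programs (5) with $J=\emptyset$ are feasible, so $1\ge c\ge\eta(D^+(z))>0$. We claim that
$$\delta\in R,\quad\Gamma(z[\delta])\le0\quad\Longrightarrow\quad f(\delta)\le c.\tag{9}$$

Suppose instead that such a $\delta$ has $f(\delta)>c$. By (f1), we may set its rates outside $I(x)$ and $I(y)$ to zero. Choose $(v,u)=(v^l,u^l)$ attaining the minimum in $\Gamma(z[\delta])$, and define the linear function
$$\ell(\delta')=\sum_iv_ix_i\delta_i'^-+\sum_ru_ry_r\delta_r'^+.$$
Every $\delta'$ with $\ell(\delta')\ge\ell(\delta)$ satisfies $\Gamma(z[\delta'])\le vx-uy-\ell(\delta')\le0$.

*Step 1: concentrate the input reduction.* Redistribute the total $\sum_i\delta_i^-$ over $I(x)$, filling coordinates up to $\rho$ in decreasing order of $v_ix_i$. This leaves $f$ unchanged and does not decrease $\ell$. We may therefore assume
$$\delta^-=\rho\mathbf 1_J+te_i,\qquad J\subseteq I(x),\quad |J|\le k-1,\quad i\in I(x)\setminus J,\quad0\le t\le\rho.$$

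*Step 2: pass to a vertex.* Keep $J$, $i$ and the value of $\ell$ fixed. Let $t$ vary subject to $0\le t\le\rho$, and let $\delta_r^+\ge0$ vary for $r\in I(y)$. All these variables have positive coefficients in $\ell$, so we obtain a polytope contained in $R$.

By (f3), some vertex $\delta^*$ of this polytope has $f(\delta^*)>c$. The polytope is defined by bounds and one equation, so at most one variable lies strictly between its bounds at a vertex. Hence either $\delta^{*+}=0$, or $t\in\{0,\rho\}$ and exactly one output rate is positive.

*Step 3: find a candidate below the vertex.* Move from $0$ to $\delta^*$ one coordinate at a time. Raise first the inputs in $J$, then input $i$, and then the output rate, if there is one. Along this path, $\Gamma(z[\cdot])$ starts nonnegative and ends nonpositive. It therefore vanishes at some $\delta^\circ\le\delta^*$.

Each segment of the path lies on a ray in (4) or (5), and no input rate on the path exceeds $\rho$. Thus $\delta^\circ$ is a candidate. By (f1), $c\ge f(\delta^\circ)\ge f(\delta^*)>c$, a contradiction.

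This proves (9), so $F^{\rho,k}(z)=c$.

Now let $k=1$. If $D^-(z)\le\rho$, the best candidate from (4) has value $1-D^-(z)/m$. A candidate from (5) with $|J|=1$ has value at most $\max\{0,1-\rho/m\}$ and can be discarded. If $D^-(z)>\rho$, then (4) gives no candidate and all programs (5) are feasible. These two cases give (6). The numbers of programs follow by counting (4) and (5). ∎

We record a consequence for later use. For $z\in\Omega$ and $\delta\in R$,
$$\Gamma(z[\delta])\le0\ \Rightarrow\ f(\delta)\le F^{\rho,k}(z),\qquad\quad \Gamma(z[\delta])<0\ \Rightarrow\ f(\delta)<F^{\rho,k}(z).\tag{10}$$
The first implication is (9). The second is immediate if $f(\delta)\le0$. Otherwise note that $\delta\ne0$, apply (9) to $t\delta$ with $t<1$ close to 1, and use (f1).

### A.3. Proof of Theorem 3

By (f1), the score is 1 exactly when $\delta=0$ is feasible for (3). This is (I).

Let $\rho\le1$, and let $z\in\Omega$ dominate $z'\in\Omega$. Take $\delta$ optimal for $z'$, so that $\Gamma(z'[\delta])=0$. All factors $1-\delta_i^-$ and $1+\delta_r^+$ are nonnegative, so $z[\delta]$ equals or dominates $z'[\delta]$. By (8) and (10),
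$$F^{\rho,k}(z)\ge f(\delta)=F^{\rho,k}(z').$$

If every $\delta_i^-<1$, all the factors are positive. Then $z[\delta]\ne z'[\delta]$, so $\Gamma(z[\delta])<0$, and the inequality is strict by (10). This is always the case when $\rho<1$. Positivity of the factors also shows that positive points have positive projection points. ∎

### A.4. Proof of Corollary 4

Problem (3) is a restriction of (1), which gives the first assertion of (a). The second follows from (f2).

For the BRWZ objective, Theorem 2 gives an optimal value at least $\eta_B(D^+(z))>1-1/s$, whatever $\rho$ and $k$ are. By (f2), every optimal solution satisfies
$$\sum_i\delta_i^-<m/s.\tag{11}$$
Applying this to $F_B^{\rho,m}$ and to $F_B$ proves (b). ∎

## Appendix B. Proof of Theorem 5

Let $z^\nu\to z$ in $\Omega$, and fix $r\in I(y)$.

Take $\delta$ optimal for $z$, and put $\delta_\varepsilon=\delta+(0,\varepsilon e_r)\in R$ for $\varepsilon>0$. Since $\Gamma(z[\delta_\varepsilon])<0$, we have $\Gamma(z^\nu[\delta_\varepsilon])<0$ for large $\nu$. Applying (10) and letting $\varepsilon\downarrow0$ gives $\liminf F^{\rho,k}(z^\nu)\ge F^{\rho,k}(z)$.

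Conversely, let $\delta^\nu$ be an optimal candidate for $z^\nu$. Its input rates are bounded by (f2). It has at most one nonzero output rate; call this $t^\nu$, with $t^\nu=0$ if there is none. Since $\eta(t^\nu)\ge f(\delta^\nu)\ge\eta(D^+(z^\nu))$, for large $\nu$ we have
$$t^\nu\le D^+(z^\nu)\le\frac{v^1x^\nu}{u_r^1y_r^\nu}.$$
So the sequence $\delta^\nu$ is bounded. Each limit point $\bar\delta$ lies in $R$ and satisfies $\Gamma(z[\bar\delta])=0$. Hence $\limsup F^{\rho,k}(z^\nu)\le F^{\rho,k}(z)$, which proves continuity.

Now let $\rho<1$, and let $\delta$ be optimal at $(x,ty)$ for the SBM objective. For an index $l$ attaining the minimum in $\Gamma$ at the projection point,
$$(1-\rho)v^lx\le t\sum_ru_r^ly_r(1+\delta_r^+)\le\frac{ts\,u^ly}{h_S(\delta^+)}\le\frac{ts\,v^lx}{h_S(\delta^+)}.$$
Thus $f_S(\delta)\le h_S(\delta^+)\le st/(1-\rho)$. Finally, take $(x,y)\in\Omega\cap\partial^s(T)$. By continuity, the scores of $(x,ty)$ for $0<t\le1$ cover $(0,1]$. ∎

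## Appendix C. Proofs of Theorems 6, 7 and 8

### C.1. Proof of Theorem 6

(a) Under (D), every optimal solution has all $\delta_i^-<1$. This follows from (f2) for the SBM objective and from (11) for the BRWZ objective. The argument in A.3 then gives (SM).

(b) Sufficiency is Theorem 3. For necessity, failure of (D) gives
$$m\ge2,\qquad\lim_{t\to\infty}\eta(t)<1-1/m.$$
Choose $\xi_0>0$ so small that the continuous function
$$\mu(\xi)=\min_l\frac{v^l_1\xi+v^l_2+\dots+v^l_m}{u^l_1+\dots+u^l_s}$$
is positive for $|\xi|\le\xi_0$. Put $z(t,\xi)=\big((t,1,\dots,1),\ \mu(\xi)\mathbf 1\big)$, so that $\Gamma(z(\xi,\xi))=0$.

For $t>\xi_0$, the point $z(t,\xi)$ lies in $\Omega_{++}$ and has $a_1(\emptyset)=1-\xi/t$. Moreover,
$$\Gamma(z(t,\xi))\ge(t-\xi_0)\min_lv_1^l.$$
Let $M$ bound all the numbers $v_i^l$ and $u_r^l\mu(\xi)$. Each $a_i(\emptyset)$ with $i\ge2$, and each $b_r(\emptyset)$, is at least $\Gamma(z(t,\xi))/M$. These values therefore tend to infinity with $t$, uniformly in $\xi$. By (2), there is $t_0$ such that
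$$F(z(t,\xi))=1-\frac1m+\frac{\xi}{mt}\qquad(t\ge t_0,\ |\xi|\le\xi_0),\tag{12}$$
with projection point $z(\xi,\xi)$. By Corollary 4(a), $F^{\rho,k}$ has the same value whenever $1-\xi/t\le\rho$.

Increasing $t$ produces a dominated point. If $\rho\ge1$, take $\xi=0$: the score is constant for $t\ge t_0$, so (SM) fails. If $\rho>1$, take $\xi=-\xi_0$: the score increases strictly for large $t$, so (WM) fails.

(c) For $\xi>0$, the projection point in (12) is positive. Letting $\xi\downarrow0$, a continuous measure that agrees with $F$ at these points equals $1-1/m$ at $z(t,0)$ for every $t\ge t_0$. It therefore violates (SM). ∎

### C.2. Proof of Theorem 7

Clearly (b) implies (a).

**(a) implies (c).** Suppose $w^0=(v^0,u^0)\in V\times U$ has a zero entry, with $v^0\ne0$ and $u^0\ne0$. Scale $v^0$ and $u^0$ so that each has sum 1. Let $K$ be the support of $w^0$ and $Z$ its complement. For a positive point $z$ and $\tau>1$, form $z^{(\tau)}$ by multiplying the inputs in $Z$ by $\tau$ and dividing the outputs in $Z$ by $\tau$.

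*Claim.* Suppose $w^0\in W$, $z\in\Omega_{++}$ and $\langle w^0,z\rangle=0$. If $\delta\ge0$ and $z^{(\tau)}[\delta]\in\partial^s(T)$, then $\delta_i^-\ge1-1/\tau$ for some input in $Z$, or $\delta_r^+\ge\tau-1$ for some output in $Z$.

Indeed, $\langle w^0,z^{(\tau)}\rangle=0$, so (7) forces $\delta$ to vanish on $K$. If all rates in $Z$ were below the stated bounds, $z$ would dominate $z^{(\tau)}[\delta]$. This proves the claim.

*Case 1: (V) fails and $\rho<1$.* Take $v^0$ with a zero entry and $u^0>0$. Let the dataset consist of the all-ones point $z$, and choose $\tau$ with $1-1/\tau>\rho$. By the claim, (3) is infeasible at $z^{(\tau)}\in\Omega_{++}$. So (a) fails.

*Case 2: some such $w^0$ has $|K|\ge3$, and $\rho$ is arbitrary.* Then $K$ contains two inputs or two outputs. As $V$ and $U$ have interior points, we can choose a positive $\hat w=(\hat v,\hat u)\in V\times U$ such that the entries of $\hat v$ in $K$ sum to 1, those of $\hat u$ in $K$ sum to 1, and $\hat w_K\ne w^0_K$.

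The vectors $\hat w_K$ and $w^0_K$ are then linearly independent. Hence there is $d$ supported on $K$ with $\langle w^0,d\rangle=0$ and $\langle\hat w,d\rangle=1$. For any $\zeta$ supported on $Z$, both linear forms vanish at
$$\pi(\zeta)=\mathbf 1_K+\zeta-\langle\hat w,\zeta\rangle d.$$
Let $\zeta_1=\varepsilon\mathbf 1_Z$. Let $\zeta_2$ equal $2\varepsilon$ on the inputs in $Z$ and $\varepsilon/2$ on the outputs in $Z$. For small $\varepsilon>0$, the points $z_1=\pi(\zeta_1)$ and $z_2=\pi(\zeta_2)$ are positive. Take them as the dataset. Then $w^0,\hat w\in W$, and $z_2\in\partial^s(T)$ because $\hat w>0$.

Assume (a), and put $z=z_1^{(2)}\in\Omega_{++}$. The claim gives a bound independent of $\varepsilon$:
$$F^{\rho,k}(z)\le\max\{1-1/(2m),\ \eta(1)\}<1.$$
Let $z'$ take the larger input and the smaller output of $z$ and $z_2$ in every coordinate. Then $z'\in\Omega_{++}$, and $z$ equals or dominates $z'$.

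The points $z$ and $z_2$ agree on $Z$, and their entries in $K$ tend to 1 as $\varepsilon\downarrow0$. Thus $z_2=z'[\delta]$ for rates $\delta\ge0$ that tend to zero, and so eventually lie in $R$. It follows that $F^{\rho,k}(z')\to1$, contradicting (WM).

If (c) fails while (V) holds, choose $v^0>0$ and a nonzero $u^0\in U$ with a zero entry. When $m=1$, failure of (c) lets us choose $u^0$ with at least two positive entries. Case 2 then applies. Together with Case 1, this shows that (a) implies (c).

If $m,s\ge2$ and (V) or (U) fails, pair an offending vector with a positive vector from the other cone. Then $|K|\ge3$, so Case 2 also proves the last assertion of the theorem.

**(c) implies (b).** If (U) holds, apply Theorem 3. Otherwise $m=1$. Put $Y=\{p\ge0\mid(1,p)\in T\}$.

As the data are positive, every nonzero generator $(v,u)$ of $W$ has $v>0$. By (c), $u$ is zero, a multiple of a unit vector, or strictly positive. Thus
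$$Y=\{p\ge0\mid p\le\bar p,\ \ u^lp\le1\text{ for all }l\},$$
with $\bar p\in(0,\infty]^s$ and a finite, possibly empty, family of positive vectors $u^l$.

Since $W$ contains a positive vector, $Y$ is a polytope, and any point of $T$ with positive outputs has positive input. As $T$ is a cone, a positive point $(x,y)$ is therefore efficient exactly when $y/x$ belongs to the set $E$ of maximal elements of $Y$. The set $E$ is a union of faces of $Y$, so it is compact, and every point of $Y$ lies below a point of $E$.

Write $H(\phi)=h(\phi-\mathbf 1)$, a strictly decreasing function that is homogeneous of degree $-1$. Rescaling a target by $1/(1-\delta^-)$ preserves its efficiency and its objective value, and makes its input rate zero. Hence, with products and quotients taken coordinatewise,
$$F^{\rho,k}(x,y)=\max\{H(\phi)\mid\phi\ge\mathbf 1,\ \phi p\in E\},\qquad p=y/x.$$
The maximum is attained, and (I) holds.

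Let $z$ dominate $z'$. Their ratios satisfy $p\ge p'$ and $p\ne p'$. Take $\phi$ optimal for $p'$. Since $\phi p'$ is maximal in $Y$, we have $\phi p\notin Y$. Put $q=\min\{\phi p,\bar p\}$ coordinatewise, so that $q\ge p$ and $q\ge\phi p'$.

If $q\in Y$, then $q=\phi p'\in E$. If $q\notin Y$, the bounds $\bar p$ hold along the whole segment from $p$ to $q$. The last point of this segment in $Y$ then satisfies some constraint with $u^l>0$ as an equality, so it belongs to $E$.

In both cases there is $p^*\in E$ with $p\le p^*\le\phi p$ and $p^*\ne\phi p$. Therefore
$$F^{\rho,k}(z)\ge H(p^*/p)>H(\phi)=F^{\rho,k}(z').\qquad∎$$

### C.3. Proof of Theorem 8

Deciding whether a graph has an independent set of size $q$ is NP-hard (Karp, 1972). Unless the exponential time hypothesis fails, it cannot be done in time $\varphi(q)N^{o(q)}$ (Chen et al., 2006).

Given a graph and $q\ge1$, introduce one input per vertex and a set $A$ of $2q+1$ auxiliary inputs, with $1\in A$. Let $s=1$ and $U=\mathbb R_+$, so that $f_S=f_B$. Impose $v_i/v_1=1$ for $i\in A$, and $1\le v_i/v_1\le2$ for each vertex $i$. The DMUs are $(\mathbf 1-d,\,1)$, where $d$ ranges over
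$$d_0=\frac{2q\rho}{2q+1}\mathbf 1_A,\qquad d_{ij}=\frac{e_i+e_j}{2}+\frac{2q\rho-3/2}{2q+1}\mathbf 1_A\quad(ij\text{ an edge}).$$
All data are positive, and $z=(\mathbf 1,1)$ lies in $\Omega_{++}$. For $v\in V$ with $v_1=1$,
$$vd_0=2q\rho,\qquad vd_{ij}=2q\rho+(v_i+v_j-3)/2.\tag{13}$$

We show that, for $q\le k\le m$, the graph has an independent set of size $q$ if and only if $F^{\rho,k}(z)\ge1-q\rho/m$. The choices $k=m$ and $k=q$ then give the two assertions.

Suppose $J$ is an independent set of size $q$. Put $v=\mathbf 1+\mathbf 1_J$ and $u=v\mathbf 1-2q\rho>0$. By (13), $w=(v,u)\in W$. For $\delta=(\rho\mathbf 1_J,0)\in R$, we have $\langle w,z[\delta]\rangle=0$. Hence $\Gamma(z[\delta])\le0$, since otherwise a small output increase would remain in $T$ and violate (7). By (10), $F^{\rho,k}(z)\ge1-q\rho/m$.

Conversely, suppose an optimal $\delta$ has $f(\delta)\ge1-q\rho/m$. Put
$$\epsilon_i=1-\frac{1-\delta_i^-}{1+\delta^+}\ge0.$$
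Then $f(\delta)=1-\sum_i\epsilon_i/m$, so $\sum_i\epsilon_i\le q\rho$. Choose a vector $(v,u)$ from Lemma 1 whose inequality is tight at $z[\delta]$, scaled so that $v_1=1$. Then $u=v(\mathbf 1-\epsilon)$. As every DMU lies in $T$, we get $v\epsilon\ge vd$ for each vector $d$ above. In particular,
$$2q\rho\ge2\sum_i\epsilon_i\ge v\epsilon\ge vd_0=2q\rho.$$
Equality holds throughout, so $v_i=2$ whenever $\epsilon_i>0$. Thus $\epsilon$ vanishes on $A$, which forces $\delta^+=0$ and $\epsilon=\delta^-$.

The entries of $\epsilon$ are now at most $\rho$ and sum to $q\rho$, so its support contains at least $q$ vertices. An edge $ij$ within this support would give $vd_{ij}=2q\rho+1/2>v\epsilon$, which is impossible. The support is therefore an independent set. ∎
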